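# Goodness-of-fit testing for functional ARMA models by minimizing the kernel lag-window white noise statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing whether a time series in a separable Hilbert space follows a causal and invertible linear model, such as a functional ARMA model with Hilbert–Schmidt coefficients and uncorrelated, possibly dependent, errors. We compute the kernel lag-window statistic of Characiejus and Rice from the residuals and minimize it over the model. The minimum differs by $o_p(1)$ from the statistic of the unobserved errors, and it is asymptotically standard normal. Nothing is assumed about the eigenvalues of the covariance operator, and the coefficients need not be smooth or identifiable. The proof gives an expansion that is uniform over the model. From it we obtain the local power, a necessary and sufficient condition for an estimator to produce valid residuals, and a closed-form estimator of functional autoregressions that does so. The principal component estimator can fail: for a Gaussian autoregression of rank one, it leads to rejection of the true model with probability tending to one. We also show that the Hilbert–Schmidt norm cannot be replaced by any weaker Schatten norm, and that our lower bound on the bandwidth cannot be removed.

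## 1 Introduction

This paper concerns diagnostic checking for linear models of functional time series, in particular the autoregressive models of Bosq (2000) and the ARMA models studied by Klepsch et al. (2017). Since Box and Pierce (1970), the standard check of a fitted model has been a white noise test on its residuals. For scalar series, Hong (1996) showed that a kernel lag-window statistic has a standard normal limit that is unaffected by estimation. Shao (2011) extended this to ARMA models whose errors are only uncorrelated. Both results require a finite-dimensional parameter and a $\sqrt n$-consistent estimator.

Characiejus and Rice (2020) extended Hong's statistic to Hilbert spaces, and proved that it is asymptotically normal for a directly observed i.i.d. sequence. The residual part of Hong's theory does not carry over in the same way. The coefficients of a functional model solve an ill-posed equation, so they cannot in general be estimated at the rate $\sqrt n$. Bounded parameter sets are not compact, and ARMA coefficients need not be identified.

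Residual-based tests for functional models are studied by Zhang (2016) and Kim et al. (2023, 2024). González-Manteiga et al. (2023) test the first-order autoregression with a marked empirical process, relying on consistency results for a projection estimator. See also the recent specification test of Cui et al. (2026). We are not aware of an earlier result that gives a pivotal limit for functional ARMA models without conditions on the covariance spectrum or on the accuracy of an estimator.

We prove such a result. The minimum of the Characiejus–Rice statistic over the whole model is asymptotically equal to its value at the true errors. Fitting infinitely many parameters therefore changes neither the null limit nor the local power. Minimizing a test statistic over the null is a classical idea, used by Hansen (1982) and, for portmanteau statistics with finitely many parameters, by Gourieroux and Jasiak (2023). What is new is control of the minimum over a non-compact set of operators. We write the fluctuation of the statistic as a sum of inner products between tensors of coefficients and random tensors that do not depend on the parameter. These random tensors can be bounded in any dimension using four moments, so no covering argument is needed.

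The same argument determines which estimators may be used in place of the minimizer. What matters is how much autocorrelation the fitted filter leaves behind, and consistency in norm is not sufficient. We also need the limit of the statistic for dependent white noise in a Hilbert space, which Characiejus and Rice conjectured, and we prove it as a preliminary step.

Section 2 defines the test and states the main results. Section 3 gives the counterexamples, and Section 4 concludes. The proofs are in the Appendix, after the references.

## 2 Statement of method and main results

Let $\mathbb H$ be a real separable Hilbert space. We write $|\cdot|$ for the norm of any Hilbert space, and $x\otimes y$ for the operator $z\mapsto\langle z,y\rangle x$. The Schatten norm $\|\cdot\|_q$ is the $\ell^q$ norm of the singular values, $\|\cdot\|_\infty$ is the operator norm, and $S_2$ is the space of Hilbert–Schmidt operators. Put $\nu_q(\xi)=(\mathrm E|\xi|^q)^{1/q}$. A centered stationary sequence $\xi$ has autocovariances $\mathcal C_\xi(j)=\mathrm E[\xi_j\otimes\xi_0]$, and it is a *weak white noise* if these vanish for $j\ne0$.

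We measure dependence by $m$-dependent approximation, in the manner of Hörmann and Kokoszka (2010). Let $\{\eta_t\}$ be i.i.d., and let $\xi_t=g(\eta_t,\eta_{t-1},\dots)\in\mathbb H$ be centered with $\nu_4(\xi_0)<\infty$. Set $\xi_t^{(m)}=\mathrm E[\xi_t\mid\eta_t,\dots,\eta_{t-m+1}]$, $\xi^{[1]}=\xi^{(1)}$, and $\xi^{[m]}=\xi^{(m)}-\xi^{(m/2)}$ for $m=2,4,8,\dots$. We write $\xi\in\mathcal W$ if
$$
\|\xi\|_*=\sum_{m=1,2,4,\dots}m^{3/2}\nu_4(\xi_0^{[m]})<\infty .
$$
Since $\nu_4(\xi_0^{[m]})\le2\nu_4(\xi_0-\xi_0^{(l)})$ for $l\le m/2$, this holds whenever $\sum_{l\ge1}l^{1/2}\nu_4(\xi_0-\xi_0^{(l)})<\infty$. Conditional heteroscedasticity is allowed.

### 2.1 Definition of test statistic and null asymptotics

Given $y_1,\dots,y_n\in\mathbb H$, set $y_t=0$ for all other $t$, and let $\hat{\mathcal C}_y(j)=n^{-1}\sum_ty_t\otimes y_{t-j}$ for $j\in\mathbb Z$. For a kernel $k$ and bandwidth $p_n$, let $w_j=k^2(j/p_n)$ for $1\le j<n$ and $w_j=0$ otherwise. The statistic of Characiejus and Rice is
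$$
T_n[y]=\frac{n\sum_jw_j\|\hat{\mathcal C}_y(j)\|_2^2-(\operatorname{Tr}\hat{\mathcal C}_y(0))^2C_n(k)}{\|\hat{\mathcal C}_y(0)\|_2^2\sqrt{2D_n(k)}},
$$
where $C_n(k)=\sum_j(1-j/n)w_j$, $D_n(k)=\sum_j(1-j/n)(1-(j+1)/n)w_j^2$, and $0/0=0$. The first two assumptions below are theirs.

**Assumption 1.** The kernel $k:\mathbb R\to[-1,1]$ is even and has finitely many discontinuities, none at zero. Also $k(0)=1$, and $k(x)=O(x^{-\alpha_0})$ as $x\to\infty$ for some $\alpha_0>1/2$.

**Assumption 2.** $p_n\to\infty$ and $p_n/n\to0$.

**Assumption 3.** $(\log n)^2/p_n\to0$.

Assumptions 1 and 2 give $\sum_jw_j=O(p_n)$ and $D_n(k)/p_n\to D(k)=\int_0^\infty k^4(x)\,dx$.

We describe a model by the filters that should turn the data into white noise. For $M\ge1$ and $0<\rho<1$, let
$$
\mathcal G(M,\rho)=\Big\{A(z)=I+\sum_{a\ge1}A_az^a:\ \|A_a\|_2\le M\rho^a\text{ for all }a\ge1\Big\}.
$$
We put $A_0=I$ and $A(L)X_t=\sum_{a\ge0}A_aX_{t-a}$.

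**Assumption 4.** The model is a nonempty set $\mathcal A$ of filters. For some $M$ and $\rho$, both $A$ and $A^{-1}$ belong to $\mathcal G(M,\rho)$ for every $A\in\mathcal A$.

The main example is the ARMA$(r,s)$ model $\Phi(L)X_t=\Theta(L)\varepsilon_t$, where $\Phi(z)=I-\sum_{i=1}^r\Phi_iz^i$, $\Theta(z)=I+\sum_{i=1}^s\Theta_iz^i$ and $A=\Theta^{-1}\Phi$. Fix any $R<\infty$ and $\rho<1$, and allow all coefficients such that
$$
\|\Phi_i\|_2,\ \|\Theta_i\|_2\le R,\qquad \|\Phi(z)^{-1}\|_\infty,\ \|\Theta(z)^{-1}\|_\infty\le R\quad\text{for }|z|\le1/\rho. \tag{1}
$$
Assumption 4 follows from Cauchy's estimate for $A-I=\Theta^{-1}(\Phi-\Theta)$ and $A^{-1}-I=\Phi^{-1}(\Theta-\Phi)$. If the coefficients are Hilbert–Schmidt and $\Phi(z),\Theta(z)$ are invertible for $|z|\le1$, then (1) holds for some $R$ and $\rho$.

We observe $X_1,\dots,X_n$ and test

> $H_0$: $X=(A^\circ)^{-1}(L)\varepsilon$ for some $A^\circ\in\mathcal A$ and some weak white noise $\varepsilon\in\mathcal W$ with $\Sigma=\mathcal C_\varepsilon(0)\neq0$.

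Define the residuals, for $1\le t\le n$, and the test statistic by
$$
e_t(A)=\sum_{a=0}^{t-1}A_aX_{t-a},\qquad T_n(A)=T_n[e(A)],\qquad T_n^{\min}=\inf_{A\in\mathcal A}T_n(A).
$$
Our main result is the following.

**Theorem 1.** *Under $H_0$ and Assumptions 1–4,*
$$
T_n^{\min}-T_n[\varepsilon]\xrightarrow{p}0\qquad\text{and}\qquad T_n^{\min}\xrightarrow{d}N(0,1).
$$

Rejecting when $T_n^{\min}$ exceeds the standard normal quantile $z_{1-\alpha}$ thus gives a test of asymptotic size $\alpha$.

*Remark 1.* The operator $\Sigma$ may be singular, and its eigenvalues may be repeated or decay at any summable rate. The polynomials $\Phi$ and $\Theta$ may have common factors. By Theorem 2 below, $A^\circ$ may vary with $n$, so for a given error process the convergence is uniform over the model.

The second assertion of Theorem 1 follows from the first and the next proposition.

**Proposition 1.** *If $\varepsilon\in\mathcal W$ is a weak white noise with $\Sigma\ne0$, and Assumptions 1 and 2 hold, then $T_n[\varepsilon]\xrightarrow{d}N(0,1)$.*

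*Remark 2.* This confirms, for the class $\mathcal W$, the conjecture in the concluding section of Characiejus and Rice (2020), under their moment, kernel and bandwidth conditions. Scalar results of this kind with eight moments are due to Shao (2011) and Xiao and Wu (2014).

### 2.2 Residuals from estimated models

Theorem 1 comes from a uniform expansion, which we state in a form that also covers local alternatives.

**Assumption 5.** $X=(A_n^\circ)^{-1}(L)v_n$, where $A_n^\circ\in\mathcal A$ and $v_n\in\mathcal W$. There is a fixed weak white noise $\varepsilon\in\mathcal W$ with $\Sigma\ne0$ such that $\|v_n-\varepsilon\|_*=o(\sqrt{p_n/n})$.

The null hypothesis is the case $v_n=\varepsilon$. Let $\mathcal C_A(j)$ be the autocovariances of $A(L)X$, and define the nonnegative deterministic function
$$
\mu_n(A)=\frac{n\sum_jw_j\|\mathcal C_A(j)\|_2^2+2C_n(k)\sum_{j\ge1}(\operatorname{Tr}\mathcal C_A(j))^2}{\|\mathcal C_A(0)\|_2^2\sqrt{2D_n(k)}}.
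$$
For a random filter $\hat A$, the symbols $\mathcal C_{\hat A}$ and $\mu_n(\hat A)$ mean these functions evaluated at $\hat A$.

**Theorem 2.** *Under Assumptions 1–5,*
$$
\sup_{A\in\mathcal A}\frac{|T_n(A)-T_n[\varepsilon]-\mu_n(A)|}{1+\mu_n(A)}\xrightarrow{p}0.
$$

**Corollary 1.** *Under the conditions of Theorem 1, let $\hat A_n$ be any estimator with values in $\mathcal A$. Then $T_n(\hat A_n)\xrightarrow{d}N(0,1)$ if and only if $\mu_n(\hat A_n)\xrightarrow{p}0$.*

For autoregressions, valid residuals can be obtained without numerical minimization and without knowing a bound on the parameters. Choose integers $J_n$ with $J_n/\log n\to\infty$ and $J_n/\sqrt{p_n}\to0$, and let $\lambda_n=\sqrt{p_n}/n$. Let $\hat\Phi=(\hat\Phi_1,\dots,\hat\Phi_r)$ minimize
$$
\sum_{j=1}^{J_n}\Big\|\hat{\mathcal C}_X(j)-\sum_{i=1}^r\Psi_i\hat{\mathcal C}_X(j-i)\Big\|_2^2+\lambda_n\sum_{i=1}^r\|\Psi_i\|_2^2 \tag{2}
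$$
over $\Psi\in S_2^r$. With $\hat H_jx=(\hat{\mathcal C}_X(j-i)x)_{i=1}^r\in\mathbb H^r$, the solution is
$$
\hat\Phi=\Big(\sum_{j=1}^{J_n}\hat{\mathcal C}_X(j)\hat H_j^*\Big)\Big(\sum_{j=1}^{J_n}\hat H_j\hat H_j^*+\lambda_nI\Big)^{-1}.
$$
This is a Tikhonov-regularized moment estimator (see Carrasco et al., 2007). Chen et al. (2022) also use autocovariances at several lags as moment conditions, in functional regression. Here the number of lags diverges and the penalty is determined by the bandwidth of the test.

**Theorem 3.** *Let $X=\Phi^{-1}(L)\varepsilon$, where $\Phi_1,\dots,\Phi_r\in S_2$, $\Phi(z)$ is invertible for $|z|\le1$, and $\varepsilon$ is as in $H_0$. Suppose that Assumptions 1–3 hold and $p_n=O(n^{2/3})$. Then $\hat A(z)=I-\sum_i\hat\Phi_iz^i$ satisfies $T_n(\hat A)-T_n[\varepsilon]\xrightarrow{p}0$, and hence $T_n(\hat A)\xrightarrow{d}N(0,1)$.*

### 2.3 Consistency and local power

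Let $Q^2(A)=\sum_{j\ne0}\|\mathcal C_A(j)\|_2^2$.

**Theorem 4.** *Suppose that Assumptions 1–4 hold.*

*(a) For every fixed nonzero $X\in\mathcal W$,*
$$
\frac{\sqrt{p_n}}{n}\,T_n^{\min}\xrightarrow{p}\inf_{A\in\mathcal A}\frac{Q^2(A)}{2\|\mathcal C_A(0)\|_2^2\sqrt{2D(k)}}.
$$
*The limit is positive if and only if the spectral density operator of $X$ is at positive $L^2$ distance from the set of those allowed by $H_0$. For the ARMA model (1), it is positive unless there are $\Phi_i\in S_2$ with $\mathcal C_X(j)=\sum_{i=1}^r\Phi_i\mathcal C_X(j-i)$ for all $j>s$.*

*(b) If Assumption 5 holds and $\inf_{A\in\mathcal A}\mu_n(A)\to\mu<\infty$, then $T_n^{\min}\xrightarrow{d}N(\mu,1)$. If the infimum tends to infinity, then $T_n^{\min}\xrightarrow{p}\infty$.*

*Remark 3.* Assumption 5 includes perturbations of order $p_n^{1/4}n^{-1/2}$, the order of the local alternatives in Hong (1996). By Theorem 2, the power in (b) is that of the white noise test applied with the best-fitting filter given in advance.

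## 3 Counterexamples

The standard estimator for the model $X_t=\Psi X_{t-1}+\varepsilon_t$ uses principal components (Bosq, 2000). Let $(\hat\lambda_i,\hat f_i)$ be the eigenpairs of $\hat{\mathcal C}_X(0)$ in decreasing order, and put
$$
\hat P_K=\sum_{i\le K}\hat f_i\otimes\hat f_i,\qquad \hat{\mathcal C}_K^\dagger=\sum_{i\le K}\hat\lambda_i^{-1}\hat f_i\otimes\hat f_i .
$$
Let $\hat\Psi_K$ be either $\hat{\mathcal C}_X(1)\hat{\mathcal C}_K^\dagger$ or $\hat P_K\hat{\mathcal C}_X(1)\hat{\mathcal C}_K^\dagger$.

**Theorem 5.** *Let $\dim\mathbb H=\infty$ and $K_n=\lfloor n^{1/3}/(\log n)^2\rfloor$. There is a first-order autoregression with i.i.d. Gaussian errors, a rank-one $\Psi$ with $\|\Psi\|_2\le1/2$, and eigenvalues of $\mathcal C_X(0)$ equal to $i^{-2}$, $i\ge1$, that has the following properties.*

*(a) $\|\hat\Psi_K-\Psi\|_2\xrightarrow{p}0$ whenever $K\to\infty$ and $K\le K_n$.*

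*(b) If Assumptions 1–3 hold and $p_n=o(n^{2/3})$, then $\min_{1\le K\le K_n}T_n(I-\hat\Psi_Kz)\xrightarrow{p}\infty$.*

The true model is thus rejected however $K\le K_n$ is chosen from the data. This includes the bandwidths $n^{1/3}$ and $n^{1/5}$ used by Characiejus and Rice. Theorems 1 and 3 both apply to this process.

The next result shows that the norm in Assumption 4 and the rate in Assumption 3 are sharp.

**Theorem 6.** *Let $k$ and $p_n$ satisfy Assumptions 1 and 2.*

*(a) If $\dim\mathbb H=\infty$, there is a bounded, centered i.i.d. sequence $X$ such that, for every $q\in(2,\infty]$,*
$$
\inf_{\|\Psi\|_q\le1/2}T_n(I-\Psi z)\xrightarrow{p}-\infty .
$$

*(b) Let $\mathbb H=\mathbb R$, let the $X_t$ be independent random signs, and let $\mathcal A=\{A:A,A^{-1}\in\mathcal G(1,1/2)\}$. If $p_n=O((\log n)^2)$, then $P(T_n^{\min}\le T_n[X]-c)\to1$ for some $c>0$.*

## 4 Conclusion

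A causal and invertible functional linear model can be tested by minimizing the kernel lag-window statistic and using a normal critical value. The ill-posedness of the estimation problem has no first-order effect on the size or the local power. It does matter when residuals come from an estimator built for another purpose, and Corollary 1 says exactly when.

The results are asymptotic and concern a fixed error process. We have not studied finite-sample behavior, where a power transformation or a bootstrap may still be useful. When moving average terms are present the minimization is not convex, and it would be of interest to find a closed-form substitute like that in Theorem 3.

# Appendix

We abbreviate $p_n$, $C_n(k)$ and $D_n(k)$ to $p$, $C_n$ and $D_n$, and take $n$ so large that $1\le p\le n$. Assumptions 1 and 2 are in force throughout. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or on the filter. For a sequence of operators $F$, put $\|F\|_w^2=\sum_jw_j\|F(j)\|_2^2$, with inner product $\langle\cdot,\cdot\rangle_w$.

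## A Auxiliary lemmas

Call $\xi\in\mathcal W$ *$m$-local* if $\xi_t$ is a function of $\eta_t,\dots,\eta_{t-m+1}$. Call two time indices *near* if they differ by less than $m$. Two groups of $m$-local variables are independent if no index of one is near an index of the other. Every $\xi\in\mathcal W$ is the $L^4$ sum of its $m$-local pieces $\xi^{[m]}$.

For $\xi,\zeta\in\mathcal W$ and $i\in\mathbb Z$, let
$$
G_{\xi\zeta}(i)=n^{-1/2}\sum_{t:\,1\le t,\,t-i\le n}\big(\xi_t\otimes\zeta_{t-i}-\mathrm E[\xi_t\otimes\zeta_{t-i}]\big),\qquad G_\xi=G_{\xi\xi}.
$$

**Lemma 1.** *For all $i$,*
$$
\nu_2(G_{\xi\zeta}(i))+\nu_2(\operatorname{Tr}G_{\xi\zeta}(i))+\sum_{u\in\mathbb Z}(1+|u|)^{1/2}\|\mathrm E[\xi_u\otimes\zeta_0]\|_1\le C\|\xi\|_*\|\zeta\|_*.
$$

*Proof.* Suppose first that both sequences are $m$-local. Each summand of $G_{\xi\zeta}(i)$ is independent of all but at most $8m$ others, so the first two terms are at most $Cm^{1/2}\nu_4(\xi_0)\nu_4(\zeta_0)$. Only $|u|<m$ contributes to the third term, which is at most $Cm^{3/2}\nu_4(\xi_0)\nu_4(\zeta_0)$. In general, apply these bounds to $\xi^{[m_1]}$ and $\zeta^{[m_2]}$ with $m=\max(m_1,m_2)\le m_1m_2$, and sum. ∎

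Let $\mathbb K=\mathbb R\oplus S_2$ and $\pi(x,x')=(\langle x,x'\rangle,x\otimes x')\in\mathbb K$. Define a bilinear map $\Lambda:S_2\times S_2\to\mathbb K\otimes\mathbb K$ by
$$
\Lambda(x\otimes y,\,x'\otimes y')=\pi(x,x')\otimes\pi(y,y').
$$
The four components of $\Lambda(F,F')$ are $\langle F,F'\rangle$, $FF'^*$, $F^*F'$, and a rearrangement of the tensor product of $F$ and $F'$. Hence $|\Lambda(F,F')|\le2\|F\|_2\|F'\|_2$.

For $\xi^1,\dots,\xi^4\in\mathcal W$ and $g,g'\in\mathbb Z$, put $P_{ll'}(u)=\mathrm E\,\pi(\xi_u^l,\xi_0^{l'})$ and
$$
W(\xi^1,\dots,\xi^4;g,g')=\sum_jw_j\Lambda\big(G_{\xi^1\xi^2}(j+g),G_{\xi^3\xi^4}(j+g')\big)-C_n\sum_{u\in\mathbb Z}P_{13}(u)\otimes P_{24}(u+g'-g).
$$
This expression is linear in each $\xi^l$.

**Lemma 2.** $\mathrm E|W(\xi^1,\dots,\xi^4;g,g')|\le C(1+|g|)\sqrt p\,\prod_{l=1}^4\|\xi^l\|_*$.

*Proof.* Suppose first that all four sequences are $m$-local, and let $\nu=\prod_l\nu_4(\xi_0^l)$. Write $i=j+g$ and $i'=j+g'$. We distribute the centering over $j$ according to $C_n=\sum_j(1-j/n)w_j$. Call $j$ *good* if $|i|$, $|i'|$ and $|i+i'|$ are all at least $2m$.

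At most $12m$ values of $j$ are not good, so their weights sum to at most $C\min(m,p)$. By the proof of Lemma 1, each of them contributes at most $Cw_jm\nu$ to $\mathrm E|W|$.

For good $j$, the summands of the two $G$'s need no centering. Their contribution is
$$
n^{-1}\sum_{j,t,s}w_j\Lambda_{jts},\qquad\Lambda_{jts}=\pi(\xi_t^1,\xi_s^3)\otimes\pi(\xi^2_{t-i},\xi^4_{s-i'}),
$$
where $t,t-i,s,s-i'$ all lie in $[1,n]$. Since $|i|,|i'|\ge2m$, each of these four indices is near at most one other. The four variables therefore fall into independent groups of size at most two, and $\mathrm E|\Lambda_{jts}|^2\le4\nu^2$. Call $(j,t,s)$ *separated* if $j$ is good and no two of the four indices are near.

*Separated triples.* Their terms have mean zero. Two such terms are orthogonal unless every index of the second is near an index of the first, because otherwise one centered variable is independent of the other seven. A triple is determined by $t$, $t-i$ and $s$, so each term fails to be orthogonal to at most $(8m)^3$ terms. For any set $\mathcal T$ of separated triples, it follows that
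$$
\mathrm E\Big|n^{-1}\sum_{\mathcal T}w_j\Lambda_{jts}\Big|^2\le C\nu^2m^3n^{-2}\sum_{\mathcal T}w_j^2\le C\nu^2m^3p. \tag{3}
$$

*Fluctuation of the other triples.* For a fixed good $j$, at most $8mn$ pairs $(t,s)$ are not separated. Each of their terms is independent of all but $Cm^2$ of the others. Indeed, dependence restricts one coordinate of the second pair to $Cm$ values, and non-separation then restricts the other coordinate to $Cm$ values. The sum of these terms has variance at most $C\nu^2nm^3$. After multiplying by $w_j/n$ and summing over $j$, the centered contribution has $L^2$ norm at most $C\nu m^{3/2}p/\sqrt n$.

*The mean.* We have $\mathrm E\Lambda_{jts}=0$ unless every index is near another. If $t$ were near $s-i'$ and $s$ near $t-i$, then $|i+i'|<2m$, which is excluded. Hence, with $u=t-s$,
$$
\mathrm E\Lambda_{jts}=P_{13}(u)\otimes P_{24}(u+g'-g). \tag{4}
$$
This vanishes unless $|u|<m$ and $|u+g'-g|<m$. For such $u$, the number of admissible $t$ is $(n-\ell)_+$, where $\ell$ is the diameter of $\{0,i,u,u+i'\}$. Since $|i|\le\ell\le|i|+2m$, this number divided by $n$ differs from $1-j/n$ by at most
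$$
\min\{1,(|g|+2m)/n\}\le\sqrt{(|g|+2m)/n}.
$$

Let $W_{\rm sep}$ be the contribution of all separated triples. The preceding bounds give
$$
\mathrm E|W-W_{\rm sep}|\le C\nu\big\{m\min(m,p)+(1+|g|)m^{3/2}p/\sqrt n\big\}. \tag{5}
$$
Since $\min(m,p)\le\sqrt{mp}$, (3) and (5) yield $\mathrm E|W|\le C(1+|g|)\nu m^{3/2}\sqrt p$. In general, expand each $\xi^l$ into its pieces, use $m=\max_lm_l\le\prod_lm_l$, and sum. ∎

Fix $\bar\rho\in(\rho,1)$. There is an $\bar M\ge1$ such that every product of two filters in $\mathcal G(M,\rho)$ lies in $\bar{\mathcal G}=\mathcal G(\bar M,\bar\rho)$. For a filter $B$ and a bounded sequence of operators $F$, define
$$
(B\star F)(j)=\sum_{a,b\ge0}B_aF(j+b-a)B_b^*.
$$
The autocovariances of $B(L)v$ are $B\star\mathcal C_v$. Put
$$
U_n(B,v)=\|B\star G_v\|_w^2-C_n\sum_{h\in\mathbb Z}\big(\operatorname{Tr}(B\star\mathcal C_v)(h)\big)^2,\qquad d(B)=\sum_{a\ge1}\|B_a\Sigma\|_2 .
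$$

**Lemma 3.** *(a) For $v,v'\in\mathcal W$,*
$$
\mathrm E\sup_{B\in\bar{\mathcal G}}|U_n(B,v)-U_n(B,v')|\le C\sqrt p\,\|v-v'\|_*(\|v\|_*+\|v'\|_*)^3.
$$
*In particular, taking $v'=0$ gives $\sup_B|U_n(B,v)|=O_p(\sqrt p)$.*

*(b) If $\varepsilon\in\mathcal W$ has covariance operator $\Sigma\neq0$ and $\delta_n\to0$, then*
$$
\sup\{|U_n(B,\varepsilon)-U_n(I,\varepsilon)|:B\in\bar{\mathcal G},\ d(B)\le\delta_n\}=o_p(\sqrt p).
$$

*Proof.* Let $\theta_{00}=(1,0)\in\mathbb K$, and let $\theta_{aa'}=(0,B_a^*B_{a'})$ for $(a,a')\ne(0,0)$. Then
$$
\langle B_ax,B_{a'}x'\rangle=\langle\theta_{aa'},\pi(x,x')\rangle,\qquad|\theta_{aa'}|\le\bar M^2\bar\rho^{\,a+a'}.
$$
The second bound uses the Hilbert–Schmidt norm in the definition of $\bar{\mathcal G}$. We claim that
$$
U_n(B,v)=\sum_{a,b,a',b'\ge0}\big\langle\theta_{aa'}\otimes\theta_{bb'},\,W(v,v,v,v;b-a,b'-a')\big\rangle. \tag{6}
$$
For the random part, use $\langle B_aFB_b^*,B_{a'}F'B_{b'}^*\rangle=\langle\theta_{aa'}\otimes\theta_{bb'},\Lambda(F,F')\rangle$. This holds for rank-one $F,F'$, and so for all $F,F'\in S_2$. For the centering, substitute $h=u+a-a'$ and use
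$$
\sum_{a,a'}\langle\theta_{aa'},\mathrm E\,\pi(v_{h+a'-a},v_0)\rangle=\operatorname{Tr}(B\star\mathcal C_v)(h).
$$

The tensors $W$ in (6) do not depend on $B$. Part (a) now follows by replacing $v$ with $v'$ one argument at a time, and applying the Cauchy–Schwarz inequality and Lemma 2.

For (b), let $P$ project onto the first $N$ eigenvectors of $\Sigma$, and let $\lambda>0$ be the smallest of the corresponding eigenvalues. Each $\varepsilon_0^{[m]}$ lies almost surely in the closure of the range of $\Sigma$. By dominated convergence, a suitable choice of $N$ makes $\|(I-P)\varepsilon\|_*$ arbitrarily small.

The difference $U_n(B,\varepsilon)-U_n(I,\varepsilon)$ is the sum of those terms of (6) that have a nonzero index. Consider a term with $a\ge1$; the other three cases are the same. Split the corresponding argument of $W$ as $P\varepsilon+(I-P)\varepsilon$. In the first part, $B_a$ may be replaced by $B_aP$, and
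$$
\|B_aP\|_2\le\min(\delta_n/\lambda,\bar M\bar\rho^{\,a})\le(\bar M\bar\rho^{\,a}\delta_n/\lambda)^{1/2}.
$$
By Lemma 2, the supremum in (b) has expectation at most $C\sqrt p\,\{(\delta_n/\lambda)^{1/2}+\|(I-P)\varepsilon\|_*\}$, where $C$ does not depend on $N$. Divide by $\sqrt p$, let $n\to\infty$, and then increase $N$. ∎

**Lemma 4.** *Let $X=B^\circ(L)v$, with $B^\circ\in\mathcal G(M,\rho)$ and $v\in\mathcal W$. There are random variables $Z_j$ with $\nu_2(Z_j)\le C\nu_4(v_0)^2$ such that, for all $j\in\mathbb Z$ and all $A\in\mathcal G(M,\rho)$,*
$$
\|\hat{\mathcal C}_{e(A)}(j)-(B\star\hat{\mathcal C}_v)(j)\|_1\le Z_j/n,\qquad\text{where }B=AB^\circ.
$$
*If $v$ is bounded, the $Z_j$ are uniformly bounded.*

*Proof.* Let $y$ be the result of applying $B(L)$ to the sequence $v_t1\{1\le t\le n\}$. Then $n^{-1}\sum_{t\in\mathbb Z}y_t\otimes y_{t-j}=(B\star\hat{\mathcal C}_v)(j)$. Let $e_t=e_t(A)$, extended by zero.

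For $t\le0$, both $e_t$ and $y_t$ vanish. For $1\le t\le n$, their difference involves only the $v_s$ with $s\le0$. For $t>n$, it involves only the $v_s$ with $s\le n$. With $V_t=C\sum_{l\ge0}\bar\rho^{\,l}|v_{t-l}|$, we therefore have
$$
|e_t|,|y_t|\le V_t,\qquad|e_t-y_t|\le E_t:=\bar\rho^{\,t}V_01\{t\ge1\}+\bar\rho^{\,t-n}V_n1\{t>n\}.
$$
Take $Z_j=\sum_t(E_tV_{t-j}+V_tE_{t-j})$, and apply the Minkowski and Hölder inequalities. ∎

## B Proof of Proposition 1

By Lemma 1, the numerator of $T_n[\varepsilon]$ is $U_n(I,\varepsilon)+O_p(p/\sqrt n)$, and $\hat{\mathcal C}_\varepsilon(0)\to\Sigma$ in probability. With Lemma 3(a), this gives
$$
T_n[\varepsilon]=\frac{U_n(I,\varepsilon)}{\|\Sigma\|_2^2\sqrt{2D_n}}+o_p(1). \tag{7}
$$
Let $\xi=\varepsilon^{(m)}$, where $m$ is a power of two. Writing $\tilde\otimes$ for the Kronecker product of operators, put
$$
s_m^2=\sum_h\Big\|\sum_u\mathcal C_\xi(u)\,\tilde\otimes\,\mathcal C_\xi(u+h)\Big\|_2^2 .
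$$
As $m\to\infty$ we have $\|\xi-\varepsilon\|_*\to0$. Lemma 1 then gives $\sum_u\|\mathcal C_\xi(u)-\mathcal C_\varepsilon(u)\|_2\to0$, and so $s_m^2\to\|\Sigma\|_2^4>0$. By Lemma 3(a), it suffices to prove, for each large fixed $m$, that
$$
p^{-1/2}U_n(I,\xi)\xrightarrow{d}N(0,2D(k)s_m^2). \tag{8}
$$
Constants below may depend on $m$.

Choose integers $l=l_n$ and $b=b_n$ with $p/l\to0$, $l/b\to0$ and $b/n\to0$. Cut $N=\lfloor n/(b+2l)\rfloor$ consecutive intervals of length $b+2l$ from $[1,n]$, and let $I_r$ consist of the last $b$ points of the $r$-th interval. With $Y_{tj}=\xi_t\otimes\xi_{t-j}$, define
$$
\zeta_r=\Big((w_j/b)^{1/2}\sum_{t\in I_r}Y_{tj}\Big)_{2m\le j\le l},\qquad r=1,\dots,N.
$$
For large $n$ these are i.i.d. centered elements of a direct sum of copies of $S_2$.

The variable $U_n(I,\xi)$ is the scalar component of $W(\xi,\xi,\xi,\xi;0,0)$. By (5), it equals the sum over separated triples up to $o_p(\sqrt p)$. We retain the triples for which $2m\le j\le l$ and $t,s$ lie in different sets $I_r$. All of these are separated. The discarded triples satisfy
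$$
n^{-2}\sum w_j^2\le\sum_{j>l}w_j^2+Cp(l/b+b/n)=o(p).
$$
Hence (3) gives
$$
U_n(I,\xi)=\frac bn\sum_{r\ne r'}\langle\zeta_r,\zeta_{r'}\rangle+o_p(\sqrt p).
$$

Let $\Gamma$ be the covariance operator of $\zeta_1$. Theorem 1 of Hall (1984), applied to the inner product kernel, states that $\sum_{r\ne r'}\langle\zeta_r,\zeta_{r'}\rangle/(\sqrt2N\|\Gamma\|_2)\xrightarrow{d}N(0,1)$ provided that
$$
\frac{\operatorname{Tr}\Gamma^4+N^{-1}\mathrm E\langle\zeta_1,\zeta_2\rangle^4}{\|\Gamma\|_2^4}\to0. \tag{9}
$$

As in (4), for $j,j'\ge2m$ the cross-covariance operator of $Y_{tj}$ and $Y_{sj'}$ is $\mathcal C_\xi(t-s)\,\tilde\otimes\,\mathcal C_\xi(t-s+j'-j)$. It vanishes if $|j-j'|\ge2m$. Assumption 1 and dominated convergence give $p^{-1}\sum_jw_jw_{j+h}\to D(k)$ for each fixed $h$, also when $j$ and $j+h$ are restricted to $[2m,l]$. Therefore $\|\Gamma\|_2^2/p\to D(k)s_m^2$.

Next, for bounded linear maps $L_j$ from $S_2$ into a Hilbert space,
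$$
\nu_4\Big(\sum_{t\in I_1}\sum_{j=2m}^lL_jY_{tj}\Big)^2\le Cb\sum_j\|L_j\|_\infty^2. \tag{10}
$$
To see this, split the sum according to the residues of $t$ and $j$ modulo $m$. Within one class, the inner sums are martingale differences in $t$. Given $\xi_t$, the terms of an inner sum are independent and centered. Two applications of Burkholder's inequality for Hilbert-valued martingale differences, $\nu_4(\sum d_t)^2\le C\sum\nu_4(d_t)^2$, prove (10).

Taking $L_j=w_j^{1/2}\langle\cdot,z_j\rangle$ gives $\mathrm E\langle\zeta_1,z\rangle^4\le C|z|^4$ for every $z$, so $\|\Gamma\|_\infty\le C$. Taking $L_j$ to be $w_j^{1/2}$ times the inclusion of the $j$-th coordinate gives $\mathrm E|\zeta_1|^4\le Cp^2$. Thus $\operatorname{Tr}\Gamma^4=O(p)$ and $\mathrm E\langle\zeta_1,\zeta_2\rangle^4=O(p^2)$, and the ratio in (9) is $O(1/p+1/N)$. Since $Nb/n\to1$, (8) follows. ∎

## C Proofs of Theorems 1, 2 and 4 and of Corollary 1

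Consider the setting of Lemma 4, where $B^\circ$ and $v$ may depend on $n$ and $\|v\|_*$ is bounded. All remainders in this section are uniform in $A\in\mathcal G(M,\rho)$, and $B=AB^\circ$. Note that $\mathcal C_A=B\star\mathcal C_v$. Define $R_A$ by
$$
\sqrt n\,\big(\hat{\mathcal C}_{e(A)}-\mathcal C_A\big)=B\star G_v+R_A. \tag{11}
$$
By Lemma 1, the variables $g_j=\sup_{B\in\bar{\mathcal G}}\|(B\star G_v)(j)\|_2$ satisfy $\mathrm Eg_j^2\le C$. In particular, $\|B\star G_v\|_w=O_p(\sqrt p)$.

The term $R_A$ is the sum of $\sqrt n$ times the error in Lemma 4 and $\sqrt n\,B\star(\mathrm E\hat{\mathcal C}_v-\mathcal C_v)$. Since $\mathrm E\hat{\mathcal C}_v(i)=(1-|i|/n)_+\mathcal C_v(i)$, the nuclear norms of the latter, summed over all lags, are at most $C\beta$, where $\beta=\sum_i|i|^{1/2}\|\mathcal C_v(i)\|_1\le C$. Hence
$$
\|R_A\|_w=O_p(\sqrt{p/n}+\beta),\qquad\|R_A(0)\|_1=O_p(1). \tag{12}
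$$
Also $|\operatorname{Tr}(B_aFB_b^*)|\le\bar M^2\bar\rho^{\,a+b}\|F\|_2$ when $(a,b)\ne(0,0)$. Combining this with the trace bound in Lemma 1, we obtain
$$
\|\hat{\mathcal C}_{e(A)}(0)-\mathcal C_A(0)\|_2+|\operatorname{Tr}\hat{\mathcal C}_{e(A)}(0)-\operatorname{Tr}\mathcal C_A(0)|=O_p(n^{-1/2}). \tag{13}
$$

The next lemma does not require $A$ to be invertible.

**Lemma 5.** *Suppose that Assumption 3 holds and $X=B_n^\circ(L)v_n$, where $B_n^\circ\in\mathcal G(M,\rho)$ and $v_n,\varepsilon$ are as in Assumption 5. Then, uniformly in $A\in\mathcal G(M,\rho)$,*
$$
T_n(A)=\mu_n(A)+V_n(A)+o_p(1)(1+\mu_n(A)),
$$
*where $\sup_A|V_n(A)|=O_p(1)$. Moreover, for every $\delta_n\to0$,*
$$
\sup\{|V_n(A)-T_n[\varepsilon]|:d(AB_n^\circ)\le\delta_n\}=o_p(1).
$$

*Proof.* Let $v=v_n$ and $\kappa=\|v_n-\varepsilon\|_*$. Let $S=B\star\mathcal C_\varepsilon$, so that $S(j)=\sum_bB_{j+b}\Sigma B_b^*$ for $j\ge0$. Lemma 1 and bilinearity give $\beta\le C\kappa$, and we have
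$$
\|S(j)\|_2\le C\bar\rho^{\,j}\quad(j\ge0),\qquad\sum_j\sup_A\|\mathcal C_A(j)-S(j)\|_2\le C\kappa. \tag{14}
$$
Since $S(0)\ge\Sigma$, the norm $\|\mathcal C_A(0)\|_2$ is bounded above and away from zero for large $n$. Consequently,
$$
\sqrt n\,\|\mathcal C_A\|_w\le Cp^{1/4}\mu_n(A)^{1/2}. \tag{15}
$$

By (11), $n\|\hat{\mathcal C}_{e(A)}\|_w^2=\|\sqrt n\,\mathcal C_A+B\star G_v+R_A\|_w^2$. Expand the square. By (12), $\|R_A\|_w=O_p(\sqrt{p/n})$, so the terms containing $R_A$ are $o_p(\sqrt p)(1+\mu_n(A))$.

For the remaining cross term, split the sum at $J=\lceil\log n/\log(1/\bar\rho)\rceil$. By (14) and (15),
$$
\begin{aligned}
\sqrt n\,|\langle\mathcal C_A,B\star G_v\rangle_w|
&\le\sqrt n\,\|\mathcal C_A\|_w\Big(\sum_{j=1}^Jg_j^2\Big)^{1/2}+\sqrt n\sum_{j>J}g_j\sup_A\|\mathcal C_A(j)\|_2\\
&=p^{1/4}\mu_n(A)^{1/2}O_p(\sqrt{\log n})+O_p(n^{-1/2}+\kappa\sqrt n).
\end{aligned}
$$
This is $o_p(\sqrt p)(1+\mu_n(A))$, because $\log n=o(\sqrt p)$ and $\kappa\sqrt n=o(\sqrt p)$.

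By (13), the centering in $T_n(A)$ equals $C_n(\operatorname{Tr}\mathcal C_A(0))^2+O_p(p/\sqrt n)$. By the definition of $U_n$, the numerator of $T_n(A)$ is therefore
$$
n\|\mathcal C_A\|_w^2+2C_n\sum_{j\ge1}(\operatorname{Tr}\mathcal C_A(j))^2+U_n(B,v)+o_p(\sqrt p)(1+\mu_n(A)).
$$
Lemma 3(a) allows us to replace $v$ by $\varepsilon$ in $U_n$. Dividing by the denominator and using (13), we obtain the expansion with
$$
V_n(A)=\frac{U_n(B,\varepsilon)}{\|\mathcal C_A(0)\|_2^2\sqrt{2D_n}},
$$
which is uniformly $O_p(1)$. Finally, $\|\mathcal C_A(0)-\Sigma\|_2\le C(d(B)+\kappa)$, so the last assertion follows from Lemma 3(b) and (7). ∎

**Proof of Theorem 2.** Apply Lemma 5 with $B_n^\circ=(A_n^\circ)^{-1}$, and let $t_n=(n/\sqrt p)^{1/2}\to\infty$. On the set where $\mu_n(A)>t_n$, the difference $V_n(A)-T_n[\varepsilon]=O_p(1)$ is negligible compared with $\mu_n(A)$. It remains to show that $d(B)\to0$ uniformly over the $A\in\mathcal A$ with $\mu_n(A)\le t_n$.

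For these filters, (15) gives $w_j\|\mathcal C_A(j)\|_2^2\le C/t_n$. Since $w_j\to1$ for each fixed $j\ge1$, (14) implies that $\sum_{j\ge1}\|S(j)\|_2\to0$ uniformly.

By Assumption 4, $B^{-1}=A_n^\circ A^{-1}\in\bar{\mathcal G}$. If $y=B(L)\varepsilon$, then $\varepsilon=B^{-1}(L)y$, and so
$$
B_a\Sigma=\mathrm E[y_a\otimes\varepsilon_0]=\sum_{b\ge0}S(a+b)(B^{-1})_b^*.
$$
Hence $d(B)\le C\sum_{j\ge1}\|S(j)\|_2\to0$. ∎

**Proofs of Theorems 1 and 4(b).** Let $\omega_n$ be the supremum in Theorem 2, and let $m_n=\inf_{\mathcal A}\mu_n$. When $\omega_n<1$,
$$
(1-\omega_n)m_n-\omega_n\le T_n^{\min}-T_n[\varepsilon]\le(1+\omega_n)m_n+\omega_n .
$$
Under $H_0$ we have $m_n=\mu_n(A^\circ)=0$. Both results now follow from Proposition 1. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorem 2 and Proposition 1. Conversely, suppose that $T_n(\hat A_n)\xrightarrow{d}N(0,1)$, and let $\Delta_n=\arctan T_n(\hat A_n)-\arctan T_n[\varepsilon]$. Then $\mathrm E\Delta_n\to0$. By Theorem 2 and $\mu_n\ge0$, the negative part of $\Delta_n$ tends to zero in probability, and hence in mean. Thus $\mathrm E|\Delta_n|\to0$. Tightness gives $T_n(\hat A_n)-T_n[\varepsilon]\xrightarrow{p}0$, and Theorem 2 then gives $\mu_n(\hat A_n)\xrightarrow{p}0$. ∎

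**Proof of Theorem 4(a).** Use (11)–(13) with $B^\circ=I$ and $v=X$. They give $\|\hat{\mathcal C}_{e(A)}-\mathcal C_A\|_w=O_p(\sqrt{p/n})$. By Lemma 1, $\sup_A\|\mathcal C_A(j)\|_2$ is summable in $j$, so $\|\mathcal C_A\|_w^2\to Q^2(A)/2$ uniformly.

Let $y'$ be an independent copy of $y=A(L)X$. Then
$$
\|\mathcal C_A(j)\|_2^2=\mathrm E\langle y_j,y_j'\rangle\langle y_0,y_0'\rangle\le\|\mathcal C_A(0)\|_2^2.
$$
Since $\mathcal C_X=A^{-1}\star\mathcal C_A$, it follows that $\|\mathcal C_A(0)\|_2\ge c\|\mathcal C_X(0)\|_2>0$ on $\mathcal A$. Hence $\sqrt p\,T_n(A)/n$ converges uniformly on $\mathcal A$ to the stated ratio, and the infimum converges as well.

The limit is positive exactly when $\inf_{\mathcal A}Q(A)>0$. The autocovariance sequences allowed by $H_0$ are those of the form $A^{-1}\star F$, where $F(0)$ is a nonzero covariance operator and $F(j)=0$ for $j\neq0$. We have $\mathcal C_X-A^{-1}\star F=A^{-1}\star(\mathcal C_A-F)$. The maps $A\star$ and $A^{-1}\star$ are mutually inverse and uniformly bounded on $\ell^2(\mathbb Z;S_2)$, and the smallest $\ell^2$ norm of $\mathcal C_A-F$ is $Q(A)$. Parseval's identity gives the spectral characterization.

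Finally, suppose that $Q(A)\to0$ along a sequence of filters $A=\Theta^{-1}\Phi$ satisfying (1). For $j>s$,
$$
\mathcal C_X(j)-\sum_{i=1}^r\Phi_i\mathcal C_X(j-i)=\sum_{a=0}^s\sum_{b\ge0}\Theta_a\mathcal C_A(j-a+b)(A^{-1})_b^*\to0,
$$
where $\Theta_0=I$. Passing to a subsequence along which each $\Phi_i$ converges weakly in $S_2$ gives the stated equations. ∎

## D Proof of Theorem 3

Write $\lambda=\lambda_n$ and $J=J_n$. By Cauchy's estimate, $B^\circ=\Phi^{-1}$ belongs to some $\mathcal G(M,\rho)$. Define a bounded operator $\mathcal K$ on $S_2^r$ by
$$
\mathcal K\Psi=\Big(\sum_i\Psi_i\mathcal C_X(j-i)\Big)_{j=1}^r.
$$
If $\mathcal K\Psi=0$, then $\sum_i\Psi_iX_{t-i}$ is uncorrelated with $X_{t-1},\dots,X_{t-r}$, and therefore vanishes almost surely. Consequently the projection $\Phi^\dagger$ of $(\Phi_1,\dots,\Phi_r)$ onto $(\ker\mathcal K)^\perp$ also satisfies $X_t=\sum_i\Phi_i^\dagger X_{t-i}+\varepsilon_t$.

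Let $\hat{\mathcal L}(\Psi)$ be the first sum in (2), and let $\mathcal L(\Psi)$ be the same sum with $\mathcal C_X$ in place of $\hat{\mathcal C}_X$. Lemmas 1 and 4, with $A=I$ and $v=\varepsilon$, give $\mathrm E\|\hat{\mathcal C}_X(j)-\mathcal C_X(j)\|_2^2\le C/n$ for all $j$. Since $J/n=o(\lambda)$,
$$
|\hat{\mathcal L}(\Psi)^{1/2}-\mathcal L(\Psi)^{1/2}|\le(1+|\Psi|)\,o_p(\lambda^{1/2})\quad\text{uniformly in }\Psi. \tag{16}
$$
As $\mathcal L(\Phi^\dagger)=0$, comparing the values of (2) at $\hat\Phi$ and $\Phi^\dagger$ gives
$$
\hat{\mathcal L}(\hat\Phi)+\lambda|\hat\Phi-\Phi^\dagger|^2\le2\lambda\langle\Phi^\dagger-\hat\Phi,\Phi^\dagger\rangle+o_p(\lambda). \tag{17}
$$
It follows that $|\hat\Phi|=O_p(1)$ and $|\mathcal K(\hat\Phi-\Phi^\dagger)|^2\le\mathcal L(\hat\Phi)=O_p(\lambda)=o_p(1)$. Since $\Phi^\dagger$ lies in the closure of the range of $\mathcal K^*$, the inner product in (17) is $o_p(1)$. Using (16) and (17) again, we obtain
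$$
|\hat\Phi-\Phi^\dagger|=o_p(1),\qquad\mathcal L(\hat\Phi)=o_p(\lambda).
$$

After enlarging $M$, we have $\hat A\in\mathcal G(M,\rho)$ with probability tending to one. For $B=\hat AB^\circ$ and $a\ge1$,
$$
B_a\Sigma=\sum_{i\le\min(a,r)}(\Phi_i^\dagger-\hat\Phi_i)B^\circ_{a-i}\Sigma,
$$
so $d(B)=o_p(1)$. By Lemma 5, it remains to prove that $\mu_n(\hat A)=o_p(1)$.

Let $F(j)=\mathcal C_X(j)-\sum_i\hat\Phi_i\mathcal C_X(j-i)$. Then $\mathcal C_{\hat A}(j)=F(j)-\sum_iF(j+i)\hat\Phi_i^*$. Since $J/\log n\to\infty$,
$$
Q^2(\hat A)\le C\sum_{j\ge1}\|F(j)\|_2^2\le C\{\mathcal L(\hat\Phi)+\rho^{2J}\}=o_p(\sqrt p/n).
$$
This handles the first term of $\mu_n(\hat A)$.

For the second term, Hölder's inequality gives $\|B_{j+b}\Sigma B_b^*\|_{2/3}\le\|B_{j+b}\|_2\|\Sigma\|_1\|B_b\|_\infty$ for $j\ge1$. The functional $\|\cdot\|_{2/3}^{2/3}$ is subadditive (McCarthy, 1967), so $\|\mathcal C_{\hat A}(j)\|_{2/3}\le C\bar\rho^{\,j}$. Hölder's inequality for the singular values also gives $\|\cdot\|_1^2\le\|\cdot\|_{2/3}\|\cdot\|_2$. Therefore
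$$
\sqrt p\sum_{j\ge1}(\operatorname{Tr}\mathcal C_{\hat A}(j))^2\le C\sqrt p\,Q(\hat A)=o_p(p^{3/4}n^{-1/2})=o_p(1).\qquad∎
$$

## E Proof of Theorem 5

*The process.* Let $\{f_i\}$ be an orthonormal basis, and put $\mathcal C=\sum_ii^{-2}f_i\otimes f_i$. With $c_i=i^{-1/2}/\log i$ for $i\ge2$, define
$$
\varphi=f_1+\sum_{i\ge2}\frac{c_i}{i}f_i,\qquad\psi=\gamma\Big(\sum_{i\ge2}c_if_i-f_1\sum_{i\ge2}\frac{c_i^2}{i}\Big),\qquad\Psi=\varphi\otimes\psi .
$$
Then $|\mathcal C^{-1/2}\varphi|<\infty$. Also $\langle\varphi,\psi\rangle=0$, so $\Psi^2=0$. For small $\gamma>0$ we have $\|\Psi\|_2\le1/2$ and $\Sigma:=\mathcal C-\langle\mathcal C\psi,\psi\rangle\,\varphi\otimes\varphi\ge0$.

Let $\varepsilon_t$ be i.i.d. $N(0,\Sigma)$. Then $X_t=\varepsilon_t+\Psi\varepsilon_{t-1}$ solves $X_t=\Psi X_{t-1}+\varepsilon_t$. It has $\mathcal C_X(0)=\mathcal C$, $\mathcal C_X(1)=\Psi\mathcal C$, and $\mathcal C_X(j)=0$ for $j\ge2$. For $A=I-\hat\Psi_Kz$, it follows that
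$$
\mathcal C_A(2)=-\hat\Psi_K\Psi\mathcal C=-(\hat\Psi_K\varphi)\otimes\mathcal C\psi. \tag{18}
$$
We show that $|\hat\Psi_K\varphi|\ge cn^{-1/3}$ for all $K\le K_n$, with probability tending to one. If $P_K$ projects onto the span of $f_1,\dots,f_K$, then
$$
|\langle P_K\varphi,\psi\rangle|=\gamma\sum_{i>K}\frac1{i^2\log^2i}\ge\frac{\gamma}{4K\log^2(2K)}\ge cn^{-1/3}. \tag{19}
$$

*The empirical projections.* We use a relative perturbation argument of the kind in Cardot et al. (2007). Write $\hat{\mathcal C}=\hat{\mathcal C}_X(0)$ and $x_K=(K+1/2)^{-2}$. Put $R_z=|\mathcal C-z|^{-1/2}$, with the modulus taken in the functional calculus, and $\delta_K=\|R_{x_K}(\hat{\mathcal C}-\mathcal C)R_{x_K}\|_2$. We have
$$
\mathrm E|R_{x_K}X_0|^2=\sum_i|1-i^2x_K|^{-1}\le CK\log(2K).
$$
Since $X$ is Gaussian and one-dependent, Burkholder's inequality gives $\mathrm E\delta_K^4\le Cn^{-2}(K\log2K)^4$. Summing over $K$, we find that $\delta:=\max_{K\le K_n}\delta_K=O_p(n^{-1/12})$. We work on the event $\delta\le1/2$.

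If $|z|=x_K$, then $R_z\le R_{x_K}$, these operators commute, and so $\|R_z(\hat{\mathcal C}-\mathcal C)R_z\|_\infty\le\delta$. Also $R_z(\mathcal C-z)R_z$ is unitary. Hence $\mathcal C+\theta(\hat{\mathcal C}-\mathcal C)-z$ is invertible for all $\theta\in[0,1]$. By continuity of eigenvalues, $\hat{\mathcal C}$ has exactly $K$ eigenvalues above $x_K$. The Neumann series gives
$$
(\hat{\mathcal C}-z)^{-1}-(\mathcal C-z)^{-1}=R_zE_zR_z,\qquad\|E_z\|_\infty\le2\delta .
$$
Each $i^{-2}$ is at distance at least $cx_K/K$ from the circle $|z|=x_K$, so
$$
\oint|i^{-2}-z|^{-1}|dz|\le C\log(2K)\min(1,i^2x_K).
$$
Integrating the resolvents over this circle produces $I-\hat P_K$ and $I-P_K$. By the Cauchy–Schwarz inequality,
$$
|\langle(\hat P_K-P_K)\varphi,\psi\rangle|\le C\delta\Big(\oint|R_z\varphi|^2|dz|\oint|R_z\psi|^2|dz|\Big)^{1/2}\le\frac{C\delta\log(2K)}K\,|\mathcal C^{-1/2}\varphi|\,|\psi|.
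$$
Since $\delta\log^3n=o_p(1)$, comparison with (19) shows that $|\langle\hat P_K\varphi,\psi\rangle|\ge cn^{-1/3}$ for all $K\le K_n$, with probability tending to one.

*The noise term.* We have $\hat{\mathcal C}_X(1)=\Psi\hat{\mathcal C}+Z$, where
$$
Z=n^{-1}\sum_{t=2}^n\varepsilon_t\otimes X_{t-1}-n^{-1}(\Psi X_n)\otimes X_n .
$$
Thus $\hat\Psi_K=\Pi(\Psi\hat P_K+Z\hat{\mathcal C}_K^\dagger)$, where $\Pi$ is $I$ or $\hat P_K$. Put $V_K=(\mathcal C+x_K)^{-1/2}$. The sum in $Z$ has orthogonal terms and $\mathrm E|V_KX_0|^2\le CK$, so
$$
\max_{K\le K_n}\|ZV_K\|_2=\|ZV_{K_n}\|_2=O_p(\sqrt{K_n/n}).
$$
From $V_K\le R_{x_K}$ we get $\hat{\mathcal C}+x_K\ge(\mathcal C+x_K)/2$, and hence $\hat{\mathcal C}_K^\dagger\le2(\hat{\mathcal C}+x_K)^{-1}\le4V_K^2$. Uniformly in $K\le K_n$,
$$
|Z\hat{\mathcal C}_K^\dagger\varphi|\le4\|ZV_K\|_2|\mathcal C^{-1/2}\varphi|=o_p(n^{-1/3}),\qquad\|Z\hat{\mathcal C}_K^\dagger\|_2\le4\|ZV_K\|_2\,x_K^{-1/2}=o_p(1).
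$$

*Conclusion.* For each fixed $N$ we have $\hat P_N\to P_N$ in probability, and $\hat P_K\ge\hat P_N$ when $K\ge N$. With the last display, this proves (a). The same display gives $\max_{K\le K_n}\|\hat\Psi_K\|_2\le1$ with probability tending to one.

Next,
$$
\hat\Psi_K\varphi=\langle\hat P_K\varphi,\psi\rangle\,\Pi\varphi+o_p(n^{-1/3}),\qquad|\Pi\varphi|\ge|\hat P_1\varphi|\xrightarrow{p}1 .
$$
Hence $|\hat\Psi_K\varphi|\ge cn^{-1/3}$ for all $K\le K_n$, with probability tending to one. On that event, (18) and $w_2\to1$ give $\mu_n(I-\hat\Psi_Kz)\ge cn^{1/3}/\sqrt p\to\infty$. Lemma 5 now proves (b). ∎

## F Proof of Theorem 6

**(a)** The constraint set grows with $q$, so it suffices to treat $q<\infty$. Let $i(n)=\lceil\log p_n\rceil$. Each value is taken for only finitely many $n$, so we can choose positive integers $d_i$ with $d_{i(n)}\ge n^3$. Take a unit vector $f$ and subspaces $\mathbb H_i$ of dimension $d_i$, all mutually orthogonal. Define
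$$
X_t=s_tf+\sum_{i\ge1}i^{-1}Z_{t,i}.
$$
Here $s_t$ is a random sign, $Z_{t,i}$ is uniform on the vectors of an orthonormal basis of $\mathbb H_i$ and their negatives, and all these variables are independent. With probability at least $1-1/n$, the vectors $Z_t=Z_{t,i(n)}$, $1\le t\le n$, are orthonormal. We work on this event.

Let $S$ be the shift on $\mathbb R^n$ given by $(Sx)_1=0$ and $(Sx)_t=x_{t-1}$. If $y_1,\dots,y_n$ has Gram matrix $K$, then $n\|\hat{\mathcal C}_y\|_w^2=\mathfrak b(K,K)$, where
$$
\mathfrak b(K,K')=n^{-1}\sum_jw_j\operatorname{Tr}\big(KS^jK'(S^j)^\top\big).
$$
This bilinear form is nonnegative on pairs of positive semidefinite matrices.

Let $s=(s_1,\dots,s_n)^\top$, and let $\Pi$ project onto the span of $\{S^js:1\le j\le p\}$. It has rank at most $p$, and its first row is zero. With $\theta=p^{-1/q}/2$, define
$$
\Psi Z_{t-1}=\theta\sum_u\Pi_{tu}Z_u,\qquad2\le t\le n,
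$$
and let $\Psi$ vanish on the orthogonal complement of $Z_1,\dots,Z_{n-1}$. Then $\Psi$ has at most $p$ nonzero singular values, all equal to $\theta$, so $\|\Psi\|_q\le1/2$.

Let $K_0$ be the Gram matrix of the data, and let $K$ be that of the residuals from $I-\Psi z$. Then
$$
K=K_0-\gamma\Pi,\qquad\gamma=i(n)^{-2}\theta(2-\theta),\qquad K\ge ss^\top .
$$
Therefore
$$
\mathfrak b(K_0,K_0)-\mathfrak b(K,K)=\gamma\,\mathfrak b(K_0,\Pi)+\gamma\,\mathfrak b(\Pi,K)\ge\gamma\,\mathfrak b(\Pi,ss^\top)\ge\gamma\sum_{j\le p}(1-j/n)w_j\ge c\gamma p .
$$
The sample variance $\operatorname{Tr}K/n$ is lower than $\operatorname{Tr}K_0/n$ by at most $\gamma p/n$. The centering thus changes by $O(\gamma p^2/n)=o(\gamma p)$.

The numerator of $T_n[X]$ is $O_p(\sqrt p)$, so that of $T_n(I-\Psi z)$ is at most $O_p(\sqrt p)-c\gamma p$. Its denominator lies in $(0,C\sqrt p\,]$. Since $\gamma\sqrt p\ge p^{1/2-1/q}/(2\lceil\log p\rceil^2)\to\infty$, the claim follows.

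**(b)** Write $\hat c=\hat{\mathcal C}_X$, so that $\hat c(0)=1$. For fixed $j\ne0$, the products $X_tX_{t-j}$ are independent random signs. Hoeffding's inequality gives $\hat r:=\max_{j\ne0}|\hat c(j)|=O_p(\sqrt{\log n/n})$.

Let $J=\lfloor(\log n)/4\rfloor$ and $A(z)=1-\sum_{a=1}^J\hat c(a)z^a$. On $|z|\le2$ we have $|A(z)-1|\le2^{J+1}\hat r=o_p(1)$. By Cauchy's estimate, $A\in\mathcal A$ with probability tending to one.

Consider $(A\star\hat c)(j)=\sum_{a,b}A_aA_b\hat c(j+b-a)$ for $j\ge0$. Apart from the terms $(a,b)=(0,0)$ and $(j,0)$, each term is $O(\hat r^2)$. By Lemma 4, uniformly in $j\ge0$,
$$
\hat{\mathcal C}_{e(A)}(j)=\hat c(j)\,1\{j=0\text{ or }j>J\}+O_p((\log n)^3/n).
$$
Since $p=O((\log n)^2)$, it follows that
$$
T_n(A)=T_n[X]-\frac{n\sum_{j=1}^Jw_j\hat c(j)^2}{\sqrt{2D_n}}+o_p(1).
$$
Choose $c_0>0$ such that $k^2\ge1/2$ on $[0,c_0]$, and let $J'=\lfloor\min(J,c_0p)\rfloor$. Then $J'\ge c\sqrt p$. Proposition 1, with the truncated kernel and bandwidth $J'$, gives $n\sum_{j=1}^{J'}\hat c(j)^2=J'(1+o_p(1))$. The subtracted term therefore exceeds a positive constant with probability tending to one. ∎
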